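\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Tolerance for Quantum Channel Certification to Unitary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang, and Zhang (ICALP 2026) showed that testing whether a $d$-dimensional channel equals a target unitary or is $\eps$-far from it in diamond norm takes $\Theta(d/\eps^2)$, $\Theta(d/\eps)$, and $\Theta(\sqrt d/\eps)$ queries with incoherent, coherent, and source-code access, respectively. We require the tester also to accept every channel within distance $\eta$ of the target, and determine the largest $\eta$ achievable at these query complexities. It is:
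\begin{enumerate}
\item[(i)] $\Theta(\eps^2/d)$ with incoherent access, although a $\operatorname{polylog} d$ overhead raises it to $\Omega(\eps/\log d)$;
\item[(ii)] $\Theta(\eps/\log d)$ with coherent access;
\item[(iii)] $\Theta(\eps)$ with source-code access.
\end{enumerate}
The threshold in (ii) marks a polynomial jump in cost: coherent testers need $\Omega(d^{5/4}e^{-O(\eps/\eta)}/\eps)$ queries. The three models thus form a strict hierarchy in tolerance as well as in query complexity.
\end{abstract}

\section{Introduction}

Channel certification checks a device against its specification without learning the device \cite{FFGO23,JO26,CWZ26}. In the usual formulation, only a perfect device has to be accepted. Since every physical device is noisy, one would like to accept all good devices, preferably at no extra cost.

\paragraph{Tolerant certification to unitary.}
We are given a known unitary channel $\mathcal U$ in dimension $d\ge2$, parameters $0\le\eta<\eps\le1$, and queries to an arbitrary channel $\cE$. We must distinguish
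\[
\text{Close: }\|\cE-\mathcal U\|_\diamond\le\eta
\qquad\text{from}\qquad
\text{Far: }\|\cE-\mathcal U\|_\diamond\ge\eps
\]
with probability at least $2/3$. We call $\eta$ the \emph{tolerance}. A majority vote lowers the failure probability to $\delta$ at a factor $O(\log(1/\delta))$ in cost.

\paragraph{Access models and earlier work.}
We use the three models of \cite{CWZ26}.
\begin{enumerate}
\item With \textbf{incoherent access}, each query may use an ancilla, but only classical information is kept between queries.
\item With \textbf{coherent access}, arbitrary quantum computation is allowed between queries.
\item With \textbf{source-code access}, the tester can apply controlled-$W$ and controlled-$W^\dagger$, where $W$ is a unitary dilation of $\cE$.
\end{enumerate}
For $\eta=0$, the optimal complexities are $\Theta(d/\eps^2)$, $\Theta(d/\eps)$, and $\Theta(\sqrt d/\eps)$. The upper bounds are due to Chen, Wang, and Zhang \cite{CWZ26}, and the lower bounds come from \cite{FFGO23,RS08,JO26}. Their testers tolerate little noise. The incoherent and source-code testers reject depolarizing noise of rate $\gg\eps^2/d$, and the coherent tester rejects depolarizing noise of rate $\gg\eps/d$.

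\begin{table}[t]\centering
\begin{tabular}{lccc}\toprule
Access model & Queries \cite{CWZ26} & Largest tolerance at this cost & Theorems\\\midrule
Incoherent & $\Theta(d/\eps^2)$ & $\Theta(\eps^2/d)$ & \ref{thm:inc}, \ref{thm:inclb}\\
Coherent & $\Theta(d/\eps)$ & $\Theta(\eps/\log d)$ & \ref{thm:coh}, \ref{thm:cohlb}\\
Source code & $\Theta(\sqrt d/\eps)$ & $\Theta(\eps)$ & \ref{thm:src}\\\bottomrule
\end{tabular}
\caption{Tolerance achievable within a constant factor of the cost of exact certification.}\label{tab}
\end{table}

\subsection{Main results}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ for which the following hold. The lower bounds assume $\eps\le1/100$.
\begin{enumerate}
\item With incoherent access, $O(d/\eps^2)$ queries suffice for $\eta\le\eps^2/(16d)$, and $O(d\log^4d/\eps^2)$ suffice for $\eta\le c\eps/\log d$. Every tester needs
$\Omega\big(\frac d{\eps^2}\log(2+\min\{d,d\eta/\eps^2\})\big)$ queries.
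\item With coherent access, $\Theta(d/\eps)$ queries are necessary and sufficient for $\eta\le c\eps/\log d$. For every $\eta>0$, every tester needs $\Omega(d^{5/4}e^{-C\eps/\eta}/\eps)$ queries.
\item With source-code access, $\Theta(\sqrt d/\eps)$ queries are necessary and sufficient for $\eta\le\eps/5$.
\end{enumerate}
\end{theorem}

Setting $\eta=0$ gives the main theorem of \cite{CWZ26}. At unchanged cost, the tolerance of their coherent tester is improved by a factor $\Omega(d/\log d)$, and that of their source-code tester by a factor $\Omega(d/\eps)$.

The lower bounds show that Table~\ref{tab} is tight. If the query budget is any fixed multiple of the second column, then for large $d$ the tolerance is at most a fixed multiple of the third. With coherent access the cost is already $\Omega(d^{9/8}/\eps)$ at $\eta=8C\eps/\log d$. At $\eta=\eps/5$ it is $\Omega(d^{5/4}/\eps)$, so the advantage of source code in the dimension is more than quadratic.

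\begin{remark}
The closest earlier tolerant results restrict the unknown channel. Ghosh, Jackson, and Datta \cite{GJD26a} give optimal tolerant testers when the deviation is promised to be depolarizing. Bao and Wang \cite{BW26} estimate the diamond distance between two \emph{unitary} channels to additive error $\eps$ with $O(\sqrt d/\eps)$ queries to them and their inverses. Theorem~\ref{thm:main} makes no structural assumption on $\cE$, and its first two parts use no inverse queries.
\end{remark}

\subsection{Techniques}

Composing with $\mathcal U^{-1}$, we assume from now on that the target is the identity channel $\cI$. Controlling $\cE$ by swaps exposes a contraction $K$, the transformation matrix of \cite{AWH20,DNSM19}. We show that $\|I-K\|$ is within a factor $4$ of $\|\cE-\cI\|_\diamond$. The main difficulty is that $K$ need not be normal, so its eigenvalues do not determine $\|I-K\|$.

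\paragraph{Incoherent access.}
We use the Zeno interferometer of Kwiat et al.\ \cite{KWH95}, which was applied to channel discrimination in \cite{HW20}. Our observation is that its polynomial $A_L(K)$ satisfies $\|(A_L-I)(I-K)\|\le10/L$ for \emph{every} contraction $K$. A product of $O(\log d)$ such filters is therefore tiny in the close case and has constant norm in the far case. We evaluate the product classically from noisy matrix--vector products, in the spirit of the noisy power method \cite{HP14}. The lower bound controls how fast information about a hidden vector can grow, as in lower bounds for principal component analysis \cite{SER18}.

\paragraph{Coherent access.}
We run the filters on the device. Increasing filter lengths and early stopping remove all logarithms from the cost, as in the noisy OR algorithm of \cite{FRPU94}.

The lower bound hides one strong nilpotent chain among many weak chains, in a Haar-random basis. We use a truncated second moment; truncation by hit counts also appears in the channel testing bounds of \cite{GJD26b}. The new ingredient is a complexified symmetry of the tester's purified state. It bounds the expected number of hits through a commutator identity, and it bounds the overlap of two planted instances by a contraction argument. Other costs of lacking an adjoint or an inverse are studied in \cite{HHT26,TW25}.

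\paragraph{Source-code access.}
Two queries block-encode $K$. We then combine singular value transformation \cite{GSLW19} with the search recursion of H{\o}yer, Mosca, and de Wolf \cite{HMdW03}. Related logarithm-free spectral algorithms appear in \cite{JW26,BW26}.

\subsection{Discussion}

We determine the tolerance thresholds, but not the complexity everywhere above them. Three questions remain.
\begin{itemize}
\item What is the coherent complexity when $\eta/\eps$ is a small constant? We do not claim that the exponent $5/4$ is optimal.
\item At $\eta=c\eps/\log d$, the incoherent overhead lies between $\log d$ and $\log^4d$. What is its order?
\item How close to $1$ can $\eta/\eps$ be with $O(\sqrt d/\eps)$ source-code queries?
\end{itemize}

\subsection{Organization}

Sections~\ref{sec:inc}, \ref{sec:coh}, and \ref{sec:src} treat the three models in turn. We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_v=vv^\dagger$. The symbol $\lesssim$ hides absolute constants, and $k=\lceil\log_4(10^4d)\rceil$ throughout.

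\section{Incoherent access}\label{sec:inc}

\subsection{The algorithm}

Let $K$ be the contraction of Lemma~\ref{lem:K}, and put $\widehat K=\ket0\!\bra0\otimes I+\ket1\!\bra1\otimes K$. Let $R_L$ be the qubit rotation by $\pi/(2L)$, so that $R_L^L\ket0=\ket1$. Define
\[
G_L=\widehat K(R_L\otimes I),\qquad A_L=(\bra0\otimes I)\,G_L^L\,(\ket0\otimes I).
\]

\begin{algorithm}[ht]
\caption{Incoherent tolerant certification (all vectors are stored classically)}\label{alg:inc}
\begin{algorithmic}[1]
\State $L\gets\lceil80k/\eps\rceil$, $N\gets24\cdot10^5\,dkL$. Draw a Haar-random unit vector $\psi\in\C^d$.
\For{$j=1,\dots,k$}
\State $\phi\gets\ket0\otimes\psi$.
\For{$t=1,\dots,L$}
\State Write $(R_L\otimes I)\phi=\ket0\otimes\phi_0+\ket1\otimes\phi_1$.
\State Average $N$ estimates of $K\phi_1$ from Lemma~\ref{lem:est} to get $\bar y$.
\State $\phi\gets\ket0\otimes\phi_0+\ket1\otimes\bar y$.
\EndFor
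\State $\psi\gets(\bra0\otimes I)\phi$.
\EndFor
\State Reject if $\|\psi\|\ge1/(40\sqrt d)$. Otherwise accept.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:inc}
If $\eta\le\eps^2/(16d)$, then $O(d/\eps^2)$ incoherent queries suffice. If $\eta\le\eps/(1000k)$, then Algorithm~\ref{alg:inc} succeeds with $O(d\log^4d/\eps^2)$ incoherent queries.
\end{theorem}

\begin{proof}
The first claim needs only a threshold in the test of \cite{CWZ26}. One query gives a Bernoulli variable whose mean is the entanglement infidelity of $\cE$. This mean is at most $\eta/2\le\eps^2/(32d)$ in the close case. It is at least $\eps^2/(8d)$ in the far case \cite[Lemma 2.2]{CWZ26}. A Chernoff bound completes the claim.

Algorithm~\ref{alg:inc} makes $kLN=O(d\log^4d/\eps^2)$ queries. Each inner step has the form $\phi\mapsto G_L\phi+e$. Conditionally on the past, $\E e=0$ and $\E|\ip{u,e}|^2\le24\|\phi\|^2/N$ for every unit $u$. Hence $\E\|e\|^2\le10^{-5}\|\phi\|^2/(kL)$. In particular, the expected squared norm grows by at most a factor $2$ over any part of the run. The errors are martingale differences propagated by contractions, so their cross terms have mean zero.

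\textbf{The close case.} Lemmas~\ref{lem:K} and \ref{lem:zeno} give $\|A_L\|\le L\eta\le1/4$. Each outer iteration multiplies $\E\|\psi\|^2$ by at most $1/16+2\cdot10^{-5}<1/4$. By Markov's inequality, the rejection probability is at most $1600d\,4^{-k}\le0.16$.

\textbf{The far case.} The same lemmas give a unit $u$ with $\|(A_L^k)^\dagger u\|\ge1/2$. Let $\psi_0$ be the initial vector. For fixed unit $b$ we have $\Pr[|\ip{b,\psi_0}|^2\le s]\le ds$. So $|\ip{u,A_L^k\psi_0}|\ge1/(20\sqrt d)$ with probability at least $0.99$. The final vector satisfies
\[
\E|\ip{u,\psi-A_L^k\psi_0}|^2\le48kL/N=2\cdot10^{-5}/d.
\]
This error exceeds $1/(40\sqrt d)$ in modulus with probability at most $0.032$. The algorithm therefore rejects with probability at least $0.95$.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:K}
Let $\cE$ have Kraus operators $E_i$, and set $K=\sum_i\overline{\tr(E_i)/d}\,E_i$. Then $\|K\|\le1$, and the following hold.
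\begin{enumerate}
\item[(a)] One query implements a channel $\widehat\cE$ on $\C^2\otimes\C^d$ such that $\bra1\widehat\cE(\rho)\ket0=K\bra1\rho\ket0$, the map $\widehat\cE-\widehat K(\cdot)\widehat K^\dagger$ is completely positive, and $\|\widehat\cE-\cI\|_\diamond\le\|\cE-\cI\|_\diamond$.
\item[(b)] $\|I-K\|\le\|\cE-\cI\|_\diamond\le4\|I-K\|$.
\end{enumerate}
The upper bound in (b) holds for any $K$ for which $\cE-K(\cdot)K^\dagger$ is completely positive.
\end{lemma}

\begin{proof}
The coefficient vector $(\tr(E_i)/d)_i$ has norm at most $1$, since $\sum_i\|E_i\|_F^2=d$. Thus $\mathcal R=\cE-K(\cdot)K^\dagger$ is completely positive, and $\|K\|\le1$.

Prepare an extra register in $I/d$. Swap it with the system if the qubit is $\ket0$, apply $\cE$ to the system, undo the controlled swap, and discard the extra register. Evaluating the four qubit blocks gives
\[
\widehat\cE(\rho)=\widehat K\rho\widehat K^\dagger+\ket1\!\bra1\otimes\mathcal R(\bra1\rho\ket1).
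\]
The circuit is the identity when $\cE=\cI$, so (a) follows. Applying $\widehat\cE-\cI$ to $\ket1\!\bra0\otimes P_u$ gives the lower bound in (b). For the upper bound, use $\|K(\cdot)K^\dagger-\cI\|_\diamond\le2\|I-K\|$ and $\|\mathcal R\|_\diamond=\|I-K^\dagger K\|\le2\|I-K\|$.
\end{proof}

\begin{lemma}\label{lem:zeno}
For any contraction $K$ and $L\ge2$,
\[
\|A_L\|\le\min\{1,L\|I-K\|\},\qquad\|(A_L-I)(I-K)\|\le10/L.
\]
If $\|I-K\|\ge\eps/4$ and $\sum_j1/L_j\le\eps/80$, then $\|A_{L_k}\cdots A_{L_1}\|\ge1/2$.
\end{lemma}

\begin{proof}
The first bound follows from $\|G_L^L-R_L^L\otimes I\|\le L\|I-K\|$. For the second, let $X=I-K$ and $\alpha=\pi/(2L)$. Take a unit $u$ and set $\phi=\ket0\otimes Xu+\alpha\ket1\otimes Ku$. Since $X+K=I$,
\[
G_L\phi-\phi=\ket0\otimes\big((\cos\alpha-1)X-\alpha\sin\alpha\,K\big)u+\ket1\otimes K\big((\sin\alpha-\alpha)X+\alpha(\cos\alpha-1)K\big)u.
\]
This has norm at most $3\alpha^2$. Hence $\|A_LXu-Xu\|\le3L\alpha^2+\alpha\le10/L$. Telescoping now gives $\|(A_{L_k}\cdots A_{L_1}-I)X\|\le\eps/8\le\|X\|/2$, which implies the last claim.
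\end{proof}

\begin{lemma}\label{lem:est}
Given a classical vector $b$, one incoherent query produces $y$ with $\E y=Kb$ and $\E|\ip{u,y}|^2\le24\|b\|^2$ for all unit $u$.
\end{lemma}

\begin{proof}
We use the standard shadow estimator \cite{HKP20}. By scaling, assume $\|b\|=1$. Apply $\widehat\cE$ to $\ket+\otimes b$ to get a state $\rho$ with $\bra1\rho\ket0=KP_b/2$. Measure the uniform rank-one POVM on $\C^{2d}$, obtaining a unit vector $\varphi$, and output
\[
y=2(2d+1)\ip{\varphi,\ket0\otimes b}\,(\bra1\otimes I)\varphi.
\]
Since $\E P_\varphi=(I+\rho)/(2d+1)$, we have $\E y=Kb$. The Haar average of a product of three quadratic forms given by density matrices is at most $6/(2d(2d+1)(2d+2))$. Therefore $\E|\ip{u,y}|^2\le24(2d+1)/(2d+2)$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:inclb}
Let $\eps\le1/100$ and $\kappa=\min\{d,d\eta/\eps^2\}$. Every incoherent tester needs $\Omega(d\log(2+\kappa)/\eps^2)$ queries.
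\end{theorem}

\begin{proof}
By the $\Omega(d/\eps^2)$ bound for $\eta=0$ \cite{FFGO23}, we may assume that $\kappa$ exceeds a large constant. Consider a tester with $n$ queries, and set $p=\kappa\eps^2/(2d)$, $h=\kappa^{1/8}$, and $m=n\eps^2/d$.

\textbf{Instances.} The null channel is $\rho\mapsto(1-p)\rho+p\tr(\rho)I/d$, at distance at most $2p\le\eta$ from $\cI$. The alternative precedes it by the unitary $I+\zeta P_v$, where $|1+\zeta|=1$, $|\zeta|=2\eps$, and $v$ is Haar random. Evaluating on $vw^\dagger$ with $w\perp v$ shows that its distance from $\cI$ is at least $2\eps-p\ge\eps$.

We may assume a deterministic strategy with pure inputs and rank-one measurements. Sums over outcomes may be integrals. Fix a history, and let $\sigma$ be the next input's marginal on the query register. The amplitude of outcome $x$ under an operator $A$ has the form $\tr(Z_xA)$, where $\sum_x|\tr(Z_xA)|^2=\tr(A\sigma A^\dagger)$. In particular, $\sum_x|\tr Z_x|^2=1$ and $\sum_x\|Z_x\|_F^2=d$. The null and alternative outcome probabilities are
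\[
q(x)=(1-p)|\tr Z_x|^2+\tfrac pd\|Z_x\|_F^2,\qquad
q_v(x)=(1-p)|\tr Z_x+\zeta v^\dagger Z_xv|^2+\tfrac pd\|Z_x\|_F^2.
\]

\textbf{One-step estimates.} For $Z\ne0$ put $s(Z)=\max\{|\tr Z|,\|Z\|_F\}$ and $\xi_Z=d|v^\dagger Zv|/s(Z)$. Expand $\E_vP_v^{\otimes2j}$ as a sum of permutations. A cycle of length $i$ contributes at most $s(Z)^i$, so $\E_v\xi_Z^{2j}\le(2j)!$. Consequently
\begin{equation}\label{eq:subexp}
\E_ve^{\xi_Z/2}\le2\E_v\cosh(\xi_Z/2)\le3.
\end{equation}
Also $q(x)\ge(p/d)s(Z_x)^2$ and $\sum_xs(Z_x)^2\le2d$. Thus $\eps^4\sum_xs(Z_x)^4/(d^4q(x))\le4\eps^2/(\kappa d)$. Splitting $q_v-q$ into its linear and quadratic terms in $\zeta$, we obtain for any weight $w(v)\ge0$
\begin{align}
\sum_x\frac{(\E_v[w(q_v(x)-q(x))])^2}{q(x)}&\lesssim\eps^2\|\E_v[wP_v]\|^2+\frac{\eps^2}{\kappa d}\sup_Z(\E_v[w\xi_Z^2])^2,\label{eq:one1}\\
\E_v[w\,\chi^2(q_v\|q)]&\lesssim\eps^2\E_v[w\,v^\dagger\sigma v]+\frac{\eps^2}{\kappa d}\sup_Z\E_v[w\xi_Z^4].\label{eq:one2}
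\end{align}

\textbf{Stopping.} Modify the alternative so that, given $v$, it uses the null probabilities once its likelihood ratio exceeds $e^h$. Let $\Lambda_t(v)$ be the resulting likelihood ratio after $t$ queries. Put $\bar\Lambda_t=\E_v\Lambda_t$ and $w_t=\Lambda_t\mathbf1[\Lambda_t\le e^h]$. Split at $\xi_Z=4h$ and use \eqref{eq:subexp} to get
\begin{equation}\label{eq:weight}
\E_v[w_t\xi_Z^j]\lesssim h^j(\bar\Lambda_t+1)\qquad(1\le j\le4).
\end{equation}

Let $H_t$ be the expectation of $\log\Lambda_t$ under the stopped alternative. It is the relative entropy of the joint law of $v$ and the transcript from the law in which $v$ is independent of a null transcript. By the variational formula for relative entropy and \eqref{eq:subexp} with $Z=\sigma$, the stopped alternative satisfies $\E[v^\dagger\sigma v]\le2(H_t+\log3)/d$. Relative entropy is at most $\chi^2$, and $h^4\le\kappa$. So \eqref{eq:one2} and \eqref{eq:weight} give
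\[
H_{t+1}-H_t\lesssim(\eps^2/d)(H_t+1),\qquad\text{hence}\qquad H_n+1\le e^{O(m)}.
\]
The negative part of $\log\Lambda_n$ has expectation at most $1/e$. The probability of stopping is therefore at most $e^{O(m)}/h$. This also bounds the total variation distance between the stopped and the true alternatives.

Under the null, $\bar\Lambda_t$ is a martingale of mean $1$. Its conditional increment variance is the left side of \eqref{eq:one1} with $w=w_t$. Taking $Z$ of rank one in \eqref{eq:weight} gives $\|\E_v[w_tP_v]\|\lesssim h(\bar\Lambda_t+1)/d$. Since $\kappa\le d$, the increment variance is $O(\eps^2h^4(\bar\Lambda_t+1)^2/(\kappa d))$. It follows that $\operatorname{Var}\bar\Lambda_n\le4(e^{O(m/\sqrt\kappa)}-1)$.

The distinguishing advantage is at most $e^{O(m)}\kappa^{-1/8}+\frac12\sqrt{\operatorname{Var}\bar\Lambda_n}$. This is less than $1/3$ when $m$ is a sufficiently small multiple of $\log\kappa$.
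\end{proof}

\section{Coherent access}\label{sec:coh}

\subsection{The algorithm}

\begin{algorithm}[ht]
\caption{Coherent tolerant certification}\label{alg:coh}
\begin{algorithmic}[1]
\State $L_j\gets\lceil240\min\{j^2,k\}/\eps\rceil$ for $1\le j\le k$, and $Q\gets8d\sum_j4^{1-j}L_j$.
\State Reject immediately if the steps below would exceed $10Q$ queries.
\For{each of $8d$ trials}
\State Prepare the system in $I/d$.
\For{$j=1,\dots,k$}
\State Adjoin a qubit $\ket0$. Repeat $L_j$ times: apply $R_{L_j}$, then $\widehat\cE$.
\State Measure the qubit. The stage \emph{passes} on outcome $0$; otherwise end this trial.
\EndFor
\State Reject if all $k$ stages passed.
\EndFor
\State Accept.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:coh}
If $\eta\le\eps/(1000k)$, then Algorithm~\ref{alg:coh} succeeds with $O(d/\eps)$ queries.
\end{theorem}

\begin{proof}
The query bound holds because $\sum_jj^24^{-j}<\infty$.

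\textbf{The close case.} If $\widehat\cE$ were the identity, no stage would pass. By Lemma~\ref{lem:K}(a), stage $j$ passes with probability at most $L_j\eta\le1/4$, whatever its input state. Without the query cap, the expected cost is therefore at most $Q$. The rejection probability is at most $1/10+8d\,4^{-k}<1/3$.

\textbf{The far case.} We have $\sum_j1/L_j\le(\eps/240)(\pi^2/6+1)\le\eps/80$. By Lemmas~\ref{lem:K}(b) and \ref{lem:zeno}, $A=A_{L_k}\cdots A_{L_1}$ has norm at least $1/2$. By Lemma~\ref{lem:K}(a), the operation for passing all stages is $A(\cdot)A^\dagger$ plus a completely positive map. Each uncapped trial thus rejects with probability at least $\|A\|_F^2/d\ge1/(4d)$. The cap can only cause rejection, so the acceptance probability is at most $e^{-2}$.
\end{proof}

\subsection{Technical lemmas}

This subsection prepares the lower bound. Fix $0<\eta<\eps\le1/100$ and set
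\[
\ell=\lceil768\eps/\eta\rceil,\qquad D=\lfloor d/\ell\rfloor,\qquad a=1-\eta/12.
\]
Then $a\ge1-1/\ell$ and $1-a^2\le\eps$. Assume $D\ge2$.

\paragraph{The hard channels.}
For a pair $\theta=(T,B)$ of $d\times d$ matrices, define
\[
R=\sum_{j<d}(aT)^j,\qquad K_\theta=(aI-T)R,\qquad
V_\theta\psi=K_\theta\psi\otimes\ket\bot+\sqrt{1-a^2}\,\ket0\otimes BR\psi.
\]
The environment is $\C\ket\bot\oplus\C^d$, and we call its second summand a \emph{jump}. For nilpotent $T$ we have $R=(I-aT)^{-1}$, so $K_\theta$ is a M\"obius transform of $T$. For two pairs with $T,T'$ nilpotent, expanding gives
\begin{equation}\label{eq:gram}
V_{\theta'}^\dagger V_\theta=I-(1-a^2)R'^\dagger(I-T'^\dagger T-B'^\dagger B)R.
\end{equation}
Call $\theta$ \emph{contractive} if $T$ is nilpotent and $T^\dagger T+B^\dagger B\le I$, and \emph{isometric} if also equality holds. By \eqref{eq:gram}, $V_\theta$ is then a contraction or an isometry, respectively. In the isometric case it dilates the channel
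\[
\cE_\theta(\rho)=K_\theta\rho K_\theta^\dagger+\tr\big((I-K_\theta^\dagger K_\theta)\rho\big)\ket0\!\bra0.
\]

Write $\C^d=(\C^\ell\otimes\C^D)\oplus\C^{d-\ell D}$. On the last summand we always take $T=0$ and $B=I$, and extend group elements by the identity and their generators by zero. We omit it from the notation. For a unit $v\in\C^D$, \emph{mode $v$} is the subspace $\C^\ell\otimes v$. On $\C^\ell$ define
\[
S=\sum_{j=1}^{\ell-1}\ket{j+1}\!\bra j,\qquad\tau(t)=tS,\qquad\beta(t)=\diag(\sqrt{1-t^2},\dots,\sqrt{1-t^2},1).
\]
These satisfy $\tau^\dagger\tau+\beta^2=I$. Put $t_0=1/2$, $t_1=1-1/\ell$, $\tau_i=\tau(t_i)$, and $\beta_i=\beta(t_i)$. Our two isometric pairs are
\[
\theta_0=(\tau_0\otimes I,\ \beta_0\otimes I),\qquad
\theta_v=\theta_0+\big((\tau_1-\tau_0)\otimes P_v,\ (\beta_1-\beta_0)\otimes P_v\big).
\]
The group $\mathrm{GL}_d\times\mathrm{GL}_d$ acts on pairs by $(g_1,g_2)\cdot(T,B)=(g_1Tg_1^{-1},g_2Bg_1^{-1})$. For a unitary $U$, write $\theta^U=(U,I)\cdot\theta$.

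\begin{lemma}\label{lem:dist}
For all $U$ and $v$, $\|\cE_{\theta_0^U}-\cI\|_\diamond\le\eta$ and $\|\cE_{\theta_v^U}-\cI\|_\diamond\ge\eps$.
\end{lemma}

\begin{proof}
We have $I-K_\theta=(1-a)(I+T)(I-aT)^{-1}$. For $\theta_0^U$ this has norm at most $3(1-a)=\eta/4$. The last statement of Lemma~\ref{lem:K} gives the first claim.

Let $K=K_{\theta_v}$ and $u=\ell^{-1/2}\sum_j\ket j\otimes v$. The entries of $S$ are nonnegative and $(at_1)^\ell\ge1/16$, so
\[
1-\ip{u,Ku}\ge(1-a)\sum_{j<\ell}(at_1)^j(1-j/\ell)\ge(1-a)\ell/32.
\]
Take $u'=\ket\ell\otimes w$ for a unit $w\perp v$. Then $Ku'=au'$ and $\ip{u',(I-K^\dagger K)u}=0$. The map $\cE_{\theta_v^U}-\cI$ thus sends $Uuu'^\dagger U^\dagger$ to $U(aKu-u)u'^\dagger U^\dagger$. Its trace norm is at least $1-a\ip{u,Ku}\ge a(1-a)\ell/32\ge\eps$.
\end{proof}

\paragraph{Symmetry of the purified tester.}
Fix a tester with exactly $n$ queries and purify it. Let $M$ be its acceptance projector, which acts on its workspace. Let $f(\theta)$ be its final vector, including $n$ environment registers, when every query applies $V_\theta$. Define
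\[
F(\theta)=\big(U\mapsto f(\theta^U)\big),
\]
a vector-valued function with the $L^2$ norm for Haar measure. It is polynomial in $\theta$. Its norm is at most $1$ for contractive $\theta$, and exactly $1$ for isometric $\theta$. Write $F_0=F(\theta_0)$ and $F_v=F(\theta_v)$.

All $F(\theta)$ lie in the finite-dimensional space of polynomials in $U,\overline U$ of some bounded degree. This space carries the unitary representation
\[
(\Gamma(g_1,g_2)\varphi)(U)=(1\oplus g_2)^{\otimes n}\varphi(Ug_1)
\]
of $\mathrm U(d)\times\mathrm U(d)$, where $1\oplus g_2$ acts on each environment register. It extends to a holomorphic representation of $\mathrm{GL}_d\times\mathrm{GL}_d$ that commutes with $M$ and satisfies $\Gamma(g^\dagger)=\Gamma(g)^\dagger$. Moreover,
\begin{equation}\label{eq:cov}
\Gamma(g)F(\theta)=F(g\cdot\theta).
\end{equation}
Indeed, this holds by definition for unitary $g$, and both sides are holomorphic in $g$. Denote the Lie algebra representation by $\dot\Gamma$. Then $\dot\Gamma(X,Y)F(\theta)$ is the derivative of $F$ at $\theta$ in the direction $([X,T],YB-BX)$.

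Bold letters denote pairs of diagonal $\ell\times\ell$ matrices, with all operations taken componentwise. For a projector $\Pi$ on $\C^D$, write $\mathbf b[\Pi]=\mathbf b\otimes\Pi+I\otimes(I-\Pi)$. With $j$ running from $1$ to $\ell$, set
\[
x=\diag((t_1/t_0)^j),\quad y=x\beta_1\beta_0^{-1},\quad\mathbf x=(x,y),\quad\mathbf z(z)=(\diag(z^j),\diag(z^{j+1})).
\]
Then $\|\mathbf x^{\pm1}\|\le2^\ell$ and $\theta_v=\mathbf x[P_v]\cdot\theta_0$. On the pairs considered here, $\mathbf z(z)[P_v]$ multiplies both $T$ and $B$ by $z$ in mode $v$. Define
\[
L_v=\Gamma(\mathbf x^2[P_v]),\qquad z^{N_v}=\Gamma(\mathbf z(z)[P_v]).
\]
The operator $L_v$ is positive definite, and $F_v=L_v^{1/2}F_0$. The operator $N_v$ is Hermitian with integer spectrum, and it commutes with $L_v$ and $M$. By \eqref{eq:cov}, $z^{N_v}F_0$ is a polynomial in $z$. Hence $F_0$, $F_v$, and $L_vF_0$ are supported on $N_v\ge0$. We think of $N_v$ as the number of hits on mode $v$.

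\begin{lemma}[Few hits]\label{lem:hits}
With $m=n\eps/D$, every $v$ satisfies $\ip{F_v,N_vF_v}\le e^{O(\ell)}(1+m)^2$.
\end{lemma}

\begin{proof}
Write $\ip O=\ip{F_v,OF_v}$. Let $n_w=\dot\Gamma(0,I\otimes P_w)$ count the environment registers in mode $w$, and let $n_*$ count all jumps.

\textbf{Reduction to jumps.} Replace $t_1$ by a variable $t$ in $\theta_v$ and $\mathbf x$. The pair remains isometric, so $\|F_v\|$ remains $1$. The derivative of $F_v$ at $t=t_1$ is
\[
\Big(\frac{N_v-n_v}{t_1}-\frac{t_1}{1-t_1^2}\,n_v'\Big)F_v,
\]
where $n_v'\le n_v$ counts jumps in $\operatorname{span}\{\ket j:j<\ell\}\otimes v$. The operator in parentheses is Hermitian, so its expectation vanishes. Since $1-t_1^2\ge1/\ell$, we get $\ip{N_v}\le(\ell+1)\ip{n_v}$.

\textbf{A commutator identity.} Let $w$ range over an orthonormal basis of $v^\perp$, and define
\[
Z_w=\dot\Gamma(x^{-1}\otimes vw^\dagger,\ y^{-1}\otimes vw^\dagger),\qquad J_w=\dot\Gamma(0,\ y\otimes vw^\dagger).
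\]
The generator $(I\otimes wv^\dagger,I\otimes wv^\dagger)$ annihilates $\theta_0$. Its conjugate by $\mathbf x[P_v]$ is $\mathbf x^{-1}\otimes wv^\dagger$, so $Z_w^\dagger F_v=0$. Also $[Z_w^\dagger,J_w]=n_w-n_v$. Therefore $\ip{n_w-n_v}=\ip{Z_wF_v,J_wF_v}$. Summing over $w$ gives
\begin{equation}\label{eq:ward}
(D-1)\ip{n_v}\le\ip{n_*}+\Big(\sum_w\|Z_wF_v\|^2\Big)^{1/2}\Big(\sum_w\|J_wF_v\|^2\Big)^{1/2}.
\end{equation}

\textbf{The first sum.} The vector $Z_wF_v$ is the derivative of $F$ at $\theta_v=(T,B)$ in the direction
\[
(\dot T,\dot B)=\big((x^{-1}\tau_0-\tau_1x^{-1})\otimes vw^\dagger,\ (y^{-1}\beta_0-\beta_1x^{-1})\otimes vw^\dagger\big).
\]
Since $\tau_1=x\tau_0x^{-1}$ and $\beta_1=y\beta_0x^{-1}$,
\[
T^\dagger\dot T+B^\dagger\dot B=\big(x^{-1}(\tau_0^\dagger\tau_0+\beta_0^2)-(\tau_1^\dagger\tau_1+\beta_1^2)x^{-1}\big)\otimes vw^\dagger=0.
\]
The matrix $T+s\dot T$ is nilpotent for every $s$. We may therefore differentiate \eqref{eq:gram}. The derivative $\dot V_w$ of $V=V_{\theta_v}$ satisfies
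\[
V^\dagger\dot V_w=0,\qquad\dot V_w^\dagger\dot V_w=(1-a^2)R^\dagger(\dot T^\dagger\dot T+\dot B^\dagger\dot B)R.
\]
The middle factor is at most $e^{O(\ell)}I\otimes P_w$, and $\|R\|\le\ell$. Thus $\sum_w\dot V_w^\dagger\dot V_w\le e^{O(\ell)}\eps I$. The same relations hold after applying $U$.

The derivative of $f$ is a sum of $n$ terms, one for each query. Two such terms are orthogonal: cancel the isometries after the later of their two queries and use $V^\dagger\dot V_w=0$. Hence
\[
\sum_w\|Z_wF_v\|^2\le e^{O(\ell)}n\eps.
\]

\textbf{The second sum.} Decompose the environment by recording whether each register is in mode $v$, mode $w$, or neither. Then $J_w$ changes one label from $w$ to $v$ by a block of norm at most $\|y\|$. On a sector with fixed input counts $n_v,n_w$, its block matrix has at most $n_w$ nonzero blocks per column and $n_v+1$ per row. The Schur test gives
\[
\sum_wJ_w^\dagger J_w\le\|y\|^2n_*(n_v+1).
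\]
Each query jumps with conditional probability at most $(1-a^2)\|R\|^2\le\eps\ell^2$. So $n_*$ is stochastically dominated by a binomial variable of mean at most $\mu=n\eps\ell^2$. This gives $\ip{n_*}\le\mu$ and $\ip{(n_*-\mu)_+^2}\le\mu$. Because $n_v\le n_*$, we have $n_*n_v\le2\mu n_v+(n_*-\mu)_+^2$. Therefore
\[
\sum_w\|J_wF_v\|^2\le2\|y\|^2\mu(\ip{n_v}+1).
\]
Substituting in \eqref{eq:ward} yields $\ip{n_v}\le e^{O(\ell)}m\sqrt{\ip{n_v}+1}$, which proves the lemma.
\end{proof}

For an integer $h\ge1$, let $\chi(j)=(1-|j|/h)_+$ and $\Psi_v=\chi(N_v)L_vF_0$.

\begin{lemma}[Overlap of two instances]\label{lem:overlap}
There is $\Lambda=e^{O(\ell)}$ such that all linearly independent unit vectors $v,v'$ satisfy $|\ip{\Psi_{v'},\Psi_v}|\le\exp(\Lambda h\,|\ip{v,v'}|)$.
\end{lemma}

\begin{proof}
\textbf{A crude bound.} The pair $(\mathbf z(1/3)\mathbf x^2)[P_v]\cdot\theta_0$ equals $(\frac{t_1^2}{3t_0}S,\frac13\beta_1^2\beta_0^{-1})$ in mode $v$, and agrees with $\theta_0$ elsewhere. It is contractive. Hence $\|3^{-N_v}L_vF_0\|\le1$, and $\|\Psi_v\|\le3^h$.

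\textbf{A bound for small overlap.} Let $\omega=|\ip{v,v'}|$, and let $\Pi$ project onto $\operatorname{span}\{v,v'\}$. Write $\Pi=P_v+P_{v''}$, so that $\|P_{v'}-P_{v''}\|=\omega$. Consider the polynomial
\[
Q(z,z')=\ip{F_0,\ L_{v'}\,z'^{N_{v'}}z^{N_v}L_vF_0}.
\]
Let $|z|=|z'|=r\in[1-1/\ell,1]$. Set $\mathbf b=\mathbf z(\sqrt r)\mathbf x$, $\mathbf u=\mathbf z(z/r)$, and $\mathbf u'=\mathbf z(z'/r)$. The pair $\mathbf b$ is positive with $\|\mathbf b^{\pm1}\|\le2^{\ell+2}$, and $\mathbf u,\mathbf u'$ are unitary. Define
\[
\theta=\mathbf b[\Pi]\cdot\theta_0,\qquad g=\mathbf b^{-2}[\Pi]\ (\mathbf b^2\mathbf u')[P_{v'}]\ (\mathbf b^2\mathbf u)[P_v].
\]
Since $\mathbf b[\Pi]$ is Hermitian and commutes with each factor of $g$, \eqref{eq:cov} gives
\[
Q(z,z')=\ip{F(\theta),F(g\cdot\theta)}.
\]
Replacing $v'$ by $v''$ turns $g$ into the unitary pair $\mathbf u'[P_{v''}]\mathbf u[P_v]$. Thus each component of $g$ is within $s=\Lambda_0\omega$ of a unitary, where $\Lambda_0=e^{O(\ell)}$ does not depend on $r$.

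Suppose $s\le1/(4\ell)$, and choose $r=((1-s)/(1+s))^2\ge1-4s$. Both $\theta$ and $g$ are block diagonal with respect to $I\otimes\Pi$. Outside this block, $g$ is the identity and $\theta$ is isometric. Inside it, the column $\binom TB$ of $\theta$ has norm $\sqrt r$. The corresponding column of $g\cdot\theta$ has norm at most $\sqrt r(1+s)/(1-s)=1$. Both pairs are contractive, so $|Q|\le1$ on the torus $|z|=|z'|=r$.

Multiply the coefficient of $z^iz'^j$ in $Q$ by $\chi(i)\chi(j)$, and call the result $\widetilde Q$. This operation is convolution with Fej\'er kernels, so $|\widetilde Q|\le1$ on the same torus. The degree of $\widetilde Q$ in each variable is at most $h$. The maximum principle outside the circle of radius $r$, applied in each variable, gives
\[
|\ip{\Psi_{v'},\Psi_v}|=|\widetilde Q(1,1)|\le r^{-2h}\le e^{16sh}.
\]
If instead $s>1/(4\ell)$, the crude bound gives $9^h\le e^{12\ell sh}$. Take $\Lambda=16\ell\Lambda_0$.
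\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:cohlb}
For $0<\eta<\eps\le1/100$, every coherent tester needs $\Omega(d^{5/4}e^{-C\eps/\eta}/\eps)$ queries, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The bound for $\eta=0$ already gives $n=\Omega(d/\eps)$ \cite{RS08,CWZ26}. This suffices if $d<2\ell$, so assume $D\ge2$. By Lemma~\ref{lem:dist},
\begin{equation}\label{eq:gap}
\ip{F_0,MF_0}\ge2/3,\qquad\ip{F_v,MF_v}\le1/3\quad\text{for all }v.
\end{equation}
By Lemma~\ref{lem:hits}, we can choose $h\le e^{O(\ell)}(1+m)^2$ with $\ip{F_v,N_vF_v}\le h/1000$ for all $v$. Let $\bar\Psi=\E_v\Psi_v$, with $v$ Haar random. The operators $M$, $L_v$, and $N_v$ commute. Hence
\[
\ip{F_0,\bar\Psi}=\E_v\ip{F_v,\chi(N_v)F_v}\ge0.999,\qquad
\ip{F_0,M\bar\Psi}=\E_v\ip{F_v,M\chi(N_v)F_v}\le1/3.
\]
The second inequality and \eqref{eq:gap} imply $\|\bar\Psi-F_0\|\ge1/3$. The first then implies $\|\bar\Psi\|^2\ge1/9+2(0.999)-1>1.1$.

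For independent Haar vectors, $\Pr[|\ip{v,v'}|>s]\le e^{-(D-1)s^2}$. If $\Lambda h\le\sqrt D$, Lemma~\ref{lem:overlap} therefore gives
\[
\|\bar\Psi\|^2\le\E_{v,v'}\exp(\Lambda h|\ip{v,v'}|)\le1+O(\Lambda h/\sqrt D).
\]
So in all cases $\Lambda h=\Omega(\sqrt D)$, and thus $1+m\ge D^{1/4}e^{-O(\ell)}$. As $d/(2\ell)\le D\le d$, we obtain
\[
n+d/\eps\ge d^{5/4}e^{-O(\ell)}/\eps.
\]
The left side is $O(n)$ and $\ell=O(\eps/\eta)$, which proves the theorem.
\end{proof}

\section{Source-code access}\label{sec:src}

\subsection{The algorithm}

\begin{theorem}\label{thm:src}
If $\eta\le\eps/5$, then $O(\sqrt d/\eps)$ source-code queries suffice.
\end{theorem}

A \emph{block-encoding} of $Y$ is a unitary that equals $Y$ when its ancillas are prepared in $\ket0$ and projected onto $\ket0$. We use the following consequence of singular value transformation and polynomial approximation of the rectangle function.

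\begin{lemma}[\cite{GSLW19}]\label{lem:qsvt}
For $0<\delta<1/2$ there is an even polynomial $p$ with $0\le p\le1$ on $[-1,1]$, $p\le\delta$ on $[0,\eps/10]$, and $p\ge1-\delta$ on $[\eps/8,1]$, such that $p(\sqrt{Y^\dagger Y})$ can be block-encoded with $O(\log(1/\delta)/\eps)$ uses of a controlled block-encoding of $Y$ and its inverse.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:src}]
Let $\mathsf A$ be the system and $\mathsf B$ the environment, so $W(\psi\otimes\ket0)=\sum_iE_i\psi\otimes\ket i$. Let $\ket\Phi$ be maximally entangled on two further $d$-dimensional registers $\mathsf A'\mathsf C$. Then
\[
(\bra\Phi_{\mathsf A'\mathsf C}\bra0_{\mathsf B})\,W_{\mathsf A'\mathsf B}^\dagger W_{\mathsf{AB}}\,(\ket\Phi_{\mathsf A'\mathsf C}\ket0_{\mathsf B})=\sum_i\overline{\tr(E_i)/d}\,E_i=K.
\]
One more control qubit gives a two-query block-encoding of $Y=(I-K)/2$. By Lemma~\ref{lem:K}, $\|Y\|\le\eps/10$ in the close case and $\|Y\|\ge\eps/8$ in the far case. Let $C_j$ be the operator from Lemma~\ref{lem:qsvt} with $\delta=100^{-j}$. Its block-encoding costs $O(j/\eps)$ queries.

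We follow the recursion of \cite{HMdW03}. Circuit $\mathcal B_1$ prepares a maximally entangled state and applies the block-encoding of $C_1$ to one half. Circuit $\mathcal B_{j+1}$ runs $\mathcal B_j$ with one round of amplitude amplification, then applies the block-encoding of $C_{j+1}$ with fresh ancillas. A circuit \emph{succeeds} if all its block-encoding ancillas are zero. One round multiplies a success component of norm $a$ by $3-4a^2$. The success amplitude of $\mathcal B_j$ is therefore
\[
a_j=\prod_{i<j}|3-4a_i^2|\cdot\|C_j\cdots C_1\|_F/\sqrt d.
\]
Its cost satisfies $c_j=3c_{j-1}+O(j/\eps)$, so $c_j=O(3^j/\eps)$.

Let $J$ be least with $3^{J-1}\ge2\sqrt d$, and put $r_j=\min\{j,J+1-j\}$. For each $j\le J$, run $\mathcal B_j$ exactly $100r_j^2$ times. Reject if any run succeeds. The total cost is $O(\sum_jr_j^23^j/\eps)=O(\sqrt d/\eps)$.

\textbf{The close case.} Here $a_j\le3^{j-1}100^{-j}$. The rejection probability is at most $\sum_j100j^2a_j^2<0.02$.

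\textbf{The far case.} A top right singular vector of $Y$ shows that $\|C_J\cdots C_1\|\ge\prod_j(1-100^{-j})\ge0.9$. Suppose $a_j^2<1/(50r_j^2)$ for every $j$. Then $\sum_ja_j^2<0.08$, and
\[
a_J\ge3^{J-1}\big(1-\tfrac43\cdot0.08\big)\cdot0.9/\sqrt d>1,
\]
which is impossible. Hence some $j$ has $a_j^2\ge1/(50r_j^2)$, and the tester rejects with probability at least $1-e^{-2}$.
\end{proof}

\subsection{Lower bound}

A tolerant tester also solves the problem with $\eta=0$, which needs $\Omega(\sqrt d/\eps)$ source-code queries \cite{JO26,CWZ26}. Since the tolerance is always less than $\eps$, Theorem~\ref{thm:src} is optimal in both parameters up to constants. This completes the proof of Theorem~\ref{thm:main}.

\end{document}
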